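# Heterogeneous Losses Force Pooled Exploration to Resample

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled exploration gives near-minimax regret for distributed adversarial linear bandits, but every agent draws a new action in every round. We determine how much of this resampling can be removed.

Consider $N\ge2$ agents on any connected graph of diameter $\Delta$, facing an oblivious adversary with $K$ actions in dimension $r$, where $2\le r\le K\le 2^r$. Each agent may switch actions $S$ times, and a known number $\sigma$ bounds the disagreement between local losses. For $T\ge\Delta^2$, the minimax per-agent regret on the hardest action set is

$$\widetilde\Theta\left(\min\left\{T,\ \sqrt{\Big(1+\sigma^2\Delta+\frac rN\Big)T}+\sigma T\sqrt{\frac r{NS}}+\Big(1+\frac rN\Big)\frac TS\right\}\right),$$

up to logarithms in $K,N,T$. For a fixed network and dimension, the pooled rate thus needs nearly linearly many switches under heterogeneous losses, but only about $\sqrt T$ under identical losses. In particular, two agents with identical losses escape the $T^{2/3}$ barrier for bandits with switching costs, although both pay for every action and every switch. Our algorithm uses a shared random seed and spanning-tree averaging, with $r+1$ scalars per agent and round.

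## 1 Introduction

Agents in a distributed bandit see only their own losses, yet their regret is measured on the network average (Yi and Vojnović, 2023; Qiu et al., 2026). For linear losses and spectral gap $\rho$, Dewasurendra proves the near-optimal bound

$$\widetilde O\Big(\sqrt{(\rho^{-1/2}+r/N)\,T\log K}\Big).\tag{1}$$

That proof pools independent samples over agents and over rounds, so each agent may switch actions in almost every round. We ask whether independence over agents can replace independence over rounds.

For general losses it cannot. We show that regret $R$, below a small constant times $T$, can require $\widetilde\Omega(\sigma^2T^2r\log K/(NR^2))$ switches. When $\sigma$ is constant and the bandit term dominates (1), this is $\widetilde\Omega(T)$. In the hard instance, all agents even agree on every difference between two actions. Their losses differ only by slowly moving offsets.

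When local losses are close, much more is possible. Two agents holding different actions can measure the difference between them for a long time. The measurement has large variance if one action stays ahead, but a lasting lead can also be exploited. An agent that occasionally reacts to a single observed loss saves an amount proportional to the square of the lead. We tune these savings to cancel the variance, leaving only a term caused by disagreement.

**Contributions.** All results assume an oblivious adversary.

- We prove a switching lower bound with the sharp powers of $\sigma,r,N,S$ and $\log K$. It holds even under central control (Theorem 1).
- For $N\ge2$, known $\sigma$ and shared randomness, we give an algorithm that obeys a hard switching budget (Theorem 7). For $T\ge\Delta^2$ it is minimax optimal up to logarithms on every connected graph.
- Under the same conditions, unit switching costs add $(\sigma^2r/N)^{1/3}T^{2/3}$ to the minimax regret, up to logarithms and a cap at $T$ (Corollary 8).

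**Related work.** One agent with $r$ arms and unit switching costs has minimax regret $\widetilde\Theta(r^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). Gan (2026) sharpens the logarithm. Altschuler and Talwar (2018) study switching budgets, and Dong and Tan (2024) study combinatorial actions. Our main lower bound uses the random walk of Dekel et al.

The closest positive result is by Shi et al. (2022). They obtain $\sqrt T$ regret for unrelated arms when a learner watches two arms, is charged for only one, and moves between the two for free. The idea of pairing fast reactions inside a pair with slow learning across pairs comes from their work. We charge all plays and switches, and handle linear actions, pooling, network delay and disagreement. Cooperative bandits treat identical losses without switching limits (Cesa-Bianchi et al., 2019; Ito et al., 2020).

Table 1: Per-agent regret, capped at $T$. The last two rows assume $N\ge2$ and $T\ge\Delta^2$.

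| Result | Regret up to logs | Switches |
|---|---|---|
| Dewasurendra | $\sqrt{(\rho^{-1/2}+r/N)T}$ | up to $T$ |
| One agent, $r$ arms, tight | $T\sqrt{r/S}$ | $S$ |
| Here, arbitrary losses, tight | $\sqrt{\Delta T}+T\sqrt{r/(NS)}+T/S$ | $S$ |
| Here, identical losses, tight | $\sqrt{(1+r/N)T}+(1+r/N)T/S$ | $S$ |

The two network parameters satisfy $\Delta=O(\rho^{-1/2}\log N)$ (Chung et al., 1994).

## 2 Problem and Algorithm

The $N$ agents form a connected graph of diameter $\Delta$ and message their neighbors after each round. They know the graph and share a random seed. The distinct actions $a_1,\dots,a_K$ span dimension $r$, and $K,T\ge2$.

Losses $\ell_t(i,k)=\langle a_k,\theta_t(i)\rangle\in[-1,1]$ are fixed in advance. Agent $i$ plays $A_t(i)$ and sees $\ell_t(i,A_t(i))$. Writing $\bar\ell_t$ and $\bar\theta_t$ for network averages, set

$$\operatorname{Reg}_T(i)=\mathbb E\sum_{t=1}^T\bar\ell_t(A_t(i))-\min_k\sum_{t=1}^T\bar\ell_t(k),\qquad \operatorname{Reg}_T=\max_i\operatorname{Reg}_T(i).$$

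Let $\sigma_t=\max_{i,j,k}|\ell_t(i,k)-\ell_t(j,k)|$. A loss sequence is *$\sigma$-heterogeneous* if $\sum_t\sigma_t^2\le\sigma^2T$. The value $\sigma=2$ imposes no restriction.

Let $\operatorname{Sw}(i)$ count the rounds $t\ge2$ with $A_t(i)\ne A_{t-1}(i)$. An algorithm has *budget* $S\in\{1,\dots,T\}$ if $\mathbb E\operatorname{Sw}(i)\le S$ for all $i$ on all $\sigma$-heterogeneous sequences. We write $c,C$ for numerical constants and put

$$\Lambda=3\log(rNT),\qquad H=\log K+\Lambda^2.$$

For the algorithm, identify the affine hull of the actions with $\mathbb R^r$. This may lower $r$, which only improves the bound. Losses become $\langle a_k,\theta_t(i)\rangle+c_t(i)$.

**Time scales.** Let $L$ and $B$ be the least powers of two with $L\ge8T/S$ and $B\ge2\Delta$. Divide time into *blocks* of length $M=\max\{L,B\}$. Each block is divided into *slots* of length $L$, and also into *windows* of length $B$.

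If $S<8$ or $M>T$, the agents never switch. Otherwise, pad the last block with zero losses and set

$$\Xi=1+\frac rN+\sigma^2\Big(B+\frac{rL}N\Big),\qquad \eta=\min\left\{\sqrt{\frac H{T\Xi}},\ \frac{10^{-6}}{M+rL/N}\right\},\tag{2}$$

$$\beta=\frac{\eta r}N,\qquad \mu=\frac\Lambda{\eta r},\qquad \kappa=28800\,\frac{\eta r}N,\qquad \kappa'=128\eta.$$

Summing up and down a breadth-first tree gives everyone an exact network sum within $B$ rounds. An estimate from block $\tau$ is therefore known before block $\tau+2$. As in Qiu et al. (2026), odd and even blocks use separate learners.

**Policy.** For a distribution $q$ on actions, let $\bar a(q)$ and $\Gamma(q)$ be the mean and covariance of the action vector. Define

$$F(q)=\frac1\eta\sum_kq_k\log q_k-\mu\log\det\Gamma(q),\qquad \Phi(x)=\min_q\{\langle\bar a(q),x\rangle+F(q)\}.$$

Covariance is matrix-concave, so $F$ is strictly convex. The entropy gives the minimizer full support. In each block, $x$ is the sum of earlier estimates of the same parity, and $q$ is its minimizer.

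Let $\pi$ maximize $\log\det\Gamma$. Its first-order condition is $\|a_k-\bar a(\pi)\|^2_{\Gamma(\pi)^{-1}}\le r$ for all $k$. Set $p=(1-\beta)q+\beta\pi$ and $\Sigma=\Gamma(p)$. For a pair $\omega=(k,k')$, define

$$P(\omega)=p_kp_{k'},\qquad \delta_\omega=a_k-a_{k'},\qquad h_\omega=\|\delta_\omega\|^2_{\Sigma^{-1}}.$$

Since $\Sigma\succeq(1-\beta)\Gamma(q)+\beta\Gamma(\pi)$,

$$\Gamma(q)\preceq2\Sigma,\qquad h_\omega\le4r/\beta,\qquad \mathbb E_P\,\delta_\omega\delta_\omega^\top=2\Sigma,\qquad \mathbb E_P\,h_\omega=2r.\tag{3}$$

**Trials and reactions.** Let $m_\omega\ge1$ be the least power of two that is at least $\min\{L,h_\omega/r\}$. Then $\mathbb E_Pm_\omega\le1+2\mathbb E_Ph_\omega/r=5$. Cut every slot into $m_\omega$ equal intervals, and let $\mathcal I_\omega$ be the resulting partition of the block.

A *trial* in a slot selects $(\omega,I)$ with probability $P(\omega)/5$, for each pair $\omega$ and each $I\in\mathcal I_\omega$ in that slot. With the remaining probability it selects nothing. Thus pairs of high leverage are tested in shorter pieces.

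Given $\omega=(k,k')$, an agent scheduled to play $k$ *reacts to* $y\in[-1,1]$ *on an interval* $J$ as follows. With probability $(1+y)/2$ it plays $k'$ throughout $J$. Otherwise it keeps $k$.

**Block protocol.** Partition the agents into groups of size two or three. In each block, the seed chooses one of four modes uniformly.

1. *Measure.* Independently for each group $g$ and slot, draw a trial $(\omega,I)$ and a uniform ordered pair $(i,j)$ of distinct members. During $I$, agent $i$ plays $k$ and agent $j$ plays $k'$. They contribute
$$z=\frac{10|g|}N\,\Sigma^{-1}\delta_\omega Y,\qquad Y=\sum_{t\in I}\big(\ell_t(i,k)-\ell_t(j,k')\big).\tag{4}$$
Each computes its own part of $z$. The block estimate $Z$ is the sum of all contributions.
2. *React within a trial.* In each slot, draw one trial, and let all agents play $k$ on $I$. Choose at most one trigger, with $t\in I$ having probability $\kappa m_\omega w_I(t)$. Each agent reacts to its own round-$t$ loss on the rest of $I$.
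3. *React within a window.* Draw $\omega\sim P$, and let all agents play $k$ throughout the block. Choose at most one trigger, with round $t$ of window $W$ having probability $3\kappa'w_W(t)$. Each agent reacts to its own round-$t$ loss on the rest of $W$.
4. *React across windows.* Draw and play $k$ as in mode 3. Choose at most one trigger, each round having probability $\kappa'$. If the trigger $t$ is in window $\alpha$, compute $\bar\ell_t(k)$ on the tree. Each agent reacts to it from window $\alpha+2$ to the end of the block.

Here $w_I(t)=1+j/|I|$ when $t$ is the $j$th round of $I$. Trigger probabilities sum to at most $2\kappa L$ in mode 2 and $6\kappa'M$ in modes 3 and 4. Both are below one by (2).

In modes 1 and 2, an agent with no assigned action plays a default, drawn independently from $p$ once per slot. In modes 2–4, set $Z=0$. Apart from reactions, every action played has law $p$.

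Each agent switches at most four times per slot. The total is at most $4\lceil T/L\rceil\le S/2+4\le S$.

## 3 Disagreement Makes Resampling Necessary

We use one standard testing fact. If $b\ge2$ and $b^{-1}\sum_{y=1}^b\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\le1/8$, then Pinsker's and Jensen's inequalities give, for every statistic $\hat y$,

$$\frac1b\sum_{y=1}^b\mathbb P_y(\hat y=y)\le\frac1b+\frac14\le\frac34.\tag{5}$$

**Theorem 1** (Resampling lower bound)**.** *Let $2\le r\le K\le2^r$ and $\sigma\in(0,2]$. There is a set of at most $K$ actions, of dimension at most $r$, on which every algorithm with budget $S$ has*

$$\operatorname{Reg}_T\ge c\min\left\{T,\ \frac{\sigma T}{\Lambda^2}\sqrt{\frac{r\log K}{NS}}\right\}$$

*for some $\sigma$-heterogeneous sequence. This holds even if one controller sees all feedback and chooses all actions.*

*Proof.* Put $n=\min\{r-1,\lfloor\log K/\log r\rfloor\}$ and $b=1+\lfloor(r-1)/n\rfloor$. An action is a word $x\in[b]^n$, encoded by $n$ indicator vectors. There are $b^n\le r^n\le K$ actions, spanning dimension $n(b-1)+1\le r$. Constant functions are linear on this set. Moreover,

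$$b\ge2,\qquad bn\ge r,\qquad n\ge\frac{\log K}{2\log r}.\tag{6}$$

Let $t^-$ be $t$ minus the largest power of two dividing $t$, and let $\nu=\lfloor\log_2T\rfloor+1$. Iterating $t\mapsto t^-$ reaches zero within $\nu$ steps. Every round lies in at most $\nu$ intervals $(t^-,t]$ with $t\le T$, because those of equal length are disjoint.

Set $\sigma'=\min\{\sigma,1\}$ and $s^2=\sigma'^2/(8\nu\log(32NT^2))$. Give each agent an independent walk

$$X_0(j)=0,\qquad X_t(j)=X_{t^-}(j)+\xi_t(j),\qquad \xi_t(j)\sim\mathcal N(0,s^2)\ \text{i.i.d.}$$

For $v\in\{0,\dots,b\}^n$, define

$$\ell_t^v(j,x)=X_t(j)-\frac\varepsilon n\sum_{l=1}^n\mathbf 1\{x_l=v_l\},\qquad \varepsilon=\min\left\{\frac12,\ sn\sqrt{\frac b{24\nu NS}}\right\}.$$

The actual adversary clips $X_t(j)$ to $[-\sigma'/2,\sigma'/2]$. Its losses are linear, bounded by one and $\sigma$-heterogeneous. By a Gaussian union bound, clipping occurs with probability at most $1/(16T)$.

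Extend the algorithm arbitrarily to unclipped feedback, and let $\mathbb P_v$ be the law of the seed and that feedback. Coupling the clipped and unclipped runs gives $\mathbb E_v\operatorname{Sw}(j)\le S+1/16$.

Fix $l$ and all coordinates of $v$ except $v_l$. Write $\mathbb P_y$ for the law with $v_l=y$. Let $\chi_t^y(j)$ indicate that coordinate $l$ of $A_t(j)$ equals $y$, with $\chi_0^y(j)=0$.

Given the past, the round-$t$ observations are independent Gaussians of variance $s^2$. Agent $j$'s means under $\mathbb P_0$ and $\mathbb P_y$ differ by $(\varepsilon/n)|\chi_t^y(j)-\chi_{t^-}^y(j)|$. Hence

$$\sum_{y=1}^b\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=\frac{\varepsilon^2}{2n^2s^2}\,\mathbb E_0\sum_{j,t}\sum_y\big(\chi_t^y(j)-\chi_{t^-}^y(j)\big)^2.$$

The inner sum is at most two. It vanishes unless $(t^-,t]$ contains round one or a switch of agent $j$. At most $\nu(\operatorname{Sw}(j)+1)$ values of $t$ qualify, and this has expectation at most $3\nu S$. The average divergence is therefore at most

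$$\frac{3\varepsilon^2\nu NS}{bn^2s^2}\le\frac18.$$

Now draw $v$ uniformly from $[b]^n$. By (5) and the coupling, each coordinate of $A_t(1)$ is wrong with probability at least $3/16$ in the clipped game. Each wrong coordinate costs $\varepsilon/n$. The expected regret is at least $3\varepsilon T/16$, and (6) finishes the proof. $\square$

For $N=1$, every sequence is $0$-heterogeneous, so the proof applies with $\sigma'=1$ whatever $\sigma$ is. Our upper bound therefore needs a second agent.

The other terms come from simpler instances, given in Appendix A.

**Proposition 2** (Remaining lower bounds)**.** *On $r\ge2$ unrelated arms and any connected graph with $N\ge2$ and $\Delta\le T$, every algorithm with budget $S$ has*

$$\operatorname{Reg}_T\ge c\min\Big\{T,\ \sqrt{(1+\sigma^2\Delta+r/N)T}+(1+r/N)T/S\Big\}$$

*for some $\sigma$-heterogeneous sequence.*

## 4 Pooled Stability for Long Trials

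A trial can last $L$ rounds. Its estimate for a rarely played action can then far exceed $1/\eta$, which violates the Bernstein range condition in Dewasurendra's pooled lemma. The next lemma measures the summands only in the covariance norm of $q$.

The log-determinant regularizer appears in Zimmert and Lattimore (2022) and Liu et al. (2023). Here it absorbs a quadratic correction of the kind used by Bercu and Touati (2008).

**Lemma 3** (Pooled stability)**.** *Let $q$ attain $\Phi(x)$, and write $\Gamma=\Gamma(q)$ and $\tilde a_k=a_k-\bar a(q)$. Let $Z$ be a sum of $n\le NT$ independent vectors $z_j$, with $\vartheta=\mathbb EZ$. Put $\gamma=1/(8\eta^2r)$, and assume*

$$\eta\max_k|\langle\tilde a_k,\vartheta\rangle|\le1,\qquad \|z_j\|_\Gamma^2\le\gamma,\qquad \sum_j\mathbb Ez_jz_j^\top\preceq\gamma\Gamma^{-1}.$$

*Then*

$$\mathbb E\Phi(x+Z)-\Phi(x)\ge\langle\bar a(q),\vartheta\rangle-\eta\|\vartheta\|_\Gamma^2-2\eta\sum_j\mathbb E\|z_j\|_\Gamma^2-\frac1{\eta T}.$$

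*Proof.* For another distribution $q'$, put $u=\bar a(q')-\bar a(q)$ and $A=\Gamma^{-1/2}\Gamma(q')\Gamma^{-1/2}$. Let $\psi(A)=\operatorname{tr}A-\log\det A-r\ge0$. The derivative of covariance at $q$ in direction $q'-q$ is $\Gamma(q')+uu^\top-\Gamma$. First-order optimality of $q$ gives

$$\begin{aligned}\mathcal E&:=\Phi(x+Z)-\Phi(x)-\langle\bar a(q),Z\rangle\\&=\min_{q'}\Big\{\langle u,Z\rangle+\eta^{-1}\mathrm{KL}(q'\|q)+\mu\psi(A)+\mu\|u\|^2_{\Gamma^{-1}}\Big\}.\end{aligned}\tag{7}$$

In particular, $\mathcal E\ge-\|Z\|_\Gamma^2/(4\mu)\ge-n^2/\eta$.

Let $\xi_j=z_j-\mathbb Ez_j$ and

$$Q=\frac\eta2\sum_j\big(\xi_j\xi_j^\top+\mathbb E\xi_j\xi_j^\top\big).$$

We use the matrix Chernoff bound (Tropp, 2012). Suppose independent positive semidefinite $r\times r$ matrices each have norm at most $R$, and their expected sum has norm at most $\gamma$. Then, for $\lambda\ge e\gamma$, their sum has norm at least $\lambda$ with probability at most $r(e\gamma/\lambda)^{\lambda/R}$.

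Apply this to $\Gamma^{1/2}\xi_j\xi_j^\top\Gamma^{1/2}$ with $R=4\gamma$ and $\lambda=4\gamma\Lambda$. Since $\Lambda\ge2$, outside an event of probability $re^{-\Lambda}$,

$$Q\preceq\tfrac\eta2(4\Lambda+1)\gamma\,\Gamma^{-1}\preceq\tfrac\mu2\Gamma^{-1}.\tag{8}$$

Assume (8) and set $X=\Gamma^{1/2}Q\Gamma^{1/2}/\mu$. Nonnegativity of $\psi$ at $(I-X)^{1/2}A(I-X)^{1/2}$ yields

$$\psi(A)\ge\operatorname{tr}(XA)+\log\det(I-X)\ge\operatorname{tr}(XA)-2\operatorname{tr}X.$$

Also $\mu\|u\|^2_{\Gamma^{-1}}\ge u^\top Qu$. The last two terms of (7) thus total at least $\sum_kq'_k\tilde a_k^\top Q\tilde a_k-2\operatorname{tr}(\Gamma Q)$. The Gibbs variational formula gives $\mathcal E\ge G$, where

$$G=-\frac1\eta\log\sum_kq_k\exp\big(-\eta\langle\tilde a_k,Z\rangle-\eta\,\tilde a_k^\top Q\tilde a_k\big)-2\operatorname{tr}(\Gamma Q).$$

Jensen's inequality shows that $G\le0$ whether or not (8) holds. Therefore

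$$\mathbb E\mathcal E\ge\mathbb EG-rn^2e^{-\Lambda}/\eta\ge\mathbb EG-1/(\eta T).$$

For every real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. For $y\ge0$ this follows from $\log(1+y)\ge y-y^2/2$. For $y<0$ it follows from $e^y\le1+y+y^2/2$. Hence a centered variable $y$ satisfies $\mathbb E\exp(y-y^2/2-\mathbb Ey^2/2)\le1$.

Apply this to each $-\eta\langle\tilde a_k,\xi_j\rangle$. Independence and Jensen's inequality give

$$\mathbb EG\ge-\frac1\eta\log\sum_kq_ke^{-\eta\langle\tilde a_k,\vartheta\rangle}-2\eta\sum_j\mathbb E\|z_j\|_\Gamma^2.$$

The logarithm is at most $\eta^2\|\vartheta\|_\Gamma^2$, because $e^y\le1+y+y^2$ on $[-1,1]$. $\square$

Fix a block $\mathcal T$ and condition on earlier blocks. For $\omega=(k,k')$, write $d_t=\bar\ell_t(k)-\bar\ell_t(k')$ and $D_I=\sum_{t\in I}d_t$. Define

$$\Theta=\sum_{t\in\mathcal T}\bar\theta_t,\qquad \zeta=\sum_{t\in\mathcal T}\sigma_t^2,\qquad U=\mathbb E_PD_{\mathcal T}^2,\qquad V=\mathbb E_P\Big[m_\omega\sum_{I\in\mathcal I_\omega}D_I^2\Big].$$

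**Lemma 4** (Cost of measurement)**.** *The block estimate has mean $\Theta$, and*

$$\langle\bar a(q),\Theta\rangle\le\mathbb E\Phi(x+Z)-\Phi(x)+4\eta U+180\frac{\eta r}NV+1440\frac{\eta r}N(M+L\zeta)+\frac1{\eta T}.$$

*Proof.* Condition on mode 1. For each round and each $i,j$,

$$\mathbb E_P\big[\delta_\omega(\ell_t(i,k)-\ell_t(j,k'))\big]=\Sigma(\theta_t(i)+\theta_t(j)).$$

A trial covers a given round with pair $\omega$ with probability $P(\omega)/5$. Averaging over $(i,j)$ in (4) gives $\vartheta=4\Theta$. Thus $\eta|\langle\tilde a_k,\vartheta\rangle|\le8\eta M\le1$, and (3) gives $\|\vartheta\|_\Gamma^2\le16U$.

Each contribution satisfies

$$\|z\|_\Gamma^2\le1800\,h_\omega Y^2/N^2,\qquad |Y|\le2|I|.\tag{9}$$

Either $h_\omega\le rm_\omega$ or $|I|=1$. In the first case $h_\omega|I|^2\le rL^2$. In the second, $h_\omega\le4N/\eta$. By (2), both cases give $\eta^2r\|z\|_\Gamma^2\le28800\cdot10^{-6}<1/8$.

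There are at most $N/2$ groups, and $\sum_{I\in\mathcal I_\omega}|I|^2\le ML$. Hence

$$\sum\mathbb Ezz^\top\preceq\frac{720ML}N\Sigma^{-1}\preceq\frac{1440ML}N\Gamma^{-1}\preceq\gamma\Gamma^{-1}.$$

So Lemma 3 applies. To bound its variance term, note that $|Y-D_I|\le2\sum_{t\in I}\sigma_t$. This gives $Y^2\le2D_I^2+8L\sum_{t\in I}\sigma_t^2$. The two cases above also give

$$h_\omega\sum_ID_I^2\le rm_\omega\sum_ID_I^2+4h_\omega M.$$

Using (9) and $\mathbb E_Ph_\omega=2r$,

$$\sum\mathbb E\|z\|_\Gamma^2\le\frac{180}N\,\mathbb E_P\Big[h_\omega\Big(2\sum_ID_I^2+8L\zeta\Big)\Big]\le\frac{360r}NV+\frac{2880r}N(M+L\zeta).$$

Substitute into Lemma 3 and multiply by $1/4$, the probability of mode 1. The other modes leave $\Phi$ unchanged. $\square$

## 5 Reactions Repay the Variance

The terms $U$ and $V$ can be quadratic in the holding time even when $\sigma=0$. Modes 2–4 remove them. Write $d_t(i)=\ell_t(i,k)-\ell_t(i,k')$ and $I_{>t}=\{t'\in I:t'>t\}$.

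**Lemma 5** (Local trend inequality)**.** *For every agent $i$, pair $\omega$ and interval $I$,*

$$\sum_{t\in I}w_I(t)\,d_t(i)\,D_{I_{>t}}\ge\frac12D_I^2-4|I|-8|I|\sum_{t\in I}\sigma_t^2.$$

The increasing weights produce extra positive terms. These absorb the error in the local signal at a cost quadratic in $\sigma_t$.

*Proof.* Number the rounds $1,\dots,n$ and put $R_j=\sum_{t=j}^n d_t$, with $R_{n+1}=0$. Then $2d_jR_{j+1}=R_j^2-R_{j+1}^2-d_j^2$. Summation by parts, with $w_j=1+j/n\le2$ and $|d_j|\le2$, gives

$$\sum_jw_jd_jR_{j+1}\ge\frac12R_1^2+\frac1{2n}\sum_jR_{j+1}^2-4n.$$

Replacing $d_j$ by $d_j(i)$ changes term $j$ by at most $4\sigma_j|R_{j+1}|\le R_{j+1}^2/(2n)+8n\sigma_j^2$. $\square$

**Lemma 6** (Savings)**.** *For every agent $i$,*

$$\mathbb E\sum_{t\in\mathcal T}\bar\ell_t(A_t(i))\le\sum_{t\in\mathcal T}\langle p,\bar\ell_t\rangle-4\eta U-180\frac{\eta r}NV+7200\frac{\eta r}N(M+L\zeta)+192\eta(M+B\zeta).$$

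*Proof.* Without reactions, the expected loss is the first term. Reacting to $y$ on $J$ saves $(1+y)D_J/2$ in expectation.

Reversing $\omega$ negates $D_J$ and preserves $P(\omega)$, $m_\omega$ and $\mathcal I_\omega$. Averaged over the two orientations, the saving is therefore $d_t(i)D_J/4$ for the signal $\ell_t(i,k)$. For the signal $\bar\ell_t(k)$, it is $d_tD_J/4$.

In mode 2, use Lemma 5 with $m_\omega|I|=L$ and $\mathbb E_Pm_\omega\le5$. The saving is at least

$$\frac\kappa{20}\Big(\frac V2-20M-8L\zeta\Big)\ge\frac\kappa{40}V-\kappa(M+L\zeta).$$

Let $W_1,W_2,\dots$ be the windows and $U'=\mathbb E_P\sum_\alpha D_{W_\alpha}^2$. By Lemma 5, mode 3 saves at least

$$\frac{3\kappa'}4\Big(\frac{U'}2-4M-8B\zeta\Big).$$

Mode 4 saves

$$\frac{\kappa'}4\,\mathbb E_P\sum_{\alpha'\ge\alpha+2}D_{W_\alpha}D_{W_{\alpha'}}\ge\frac{\kappa'}4\Big(\frac U2-\frac{3U'}2\Big).$$

For the last step, expand $D_{\mathcal T}^2$ and use $\sum_\alpha D_{W_\alpha}D_{W_{\alpha+1}}\le\sum_\alpha D_{W_\alpha}^2$. The $U'$ terms cancel. Weight each mode by $1/4$ and substitute $\kappa$ and $\kappa'$. $\square$

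## 6 Minimax Regret

**Theorem 7** (Budgeted upper bound)**.** *Let $N\ge2$, and let the agents know $\sigma$ and share a seed. On every connected graph and finite action set, the algorithm of Section 2 makes at most $S$ switches per agent and sends at most $r+1$ reals per agent and round. For every oblivious $\sigma$-heterogeneous sequence,*

$$\operatorname{Reg}_T\le C\left[\sqrt{\Big(1+\sigma^2\Delta+\frac rN\Big)TH}+\sigma T\sqrt{\frac{rH}{NS}}+\Big(1+\frac rN\Big)\frac{TH}S+\Delta H\right].$$

*Proof.* Switches were counted in Section 2. At any time, the tree carries at most one $r$-vector and one scalar. If $S<8$ or $M>T$, the claimed bound exceeds $2T$ for large $C$, so assume otherwise.

For a comparator $k$, let $q^*=(1-1/T)e_k+\pi/T$. Its total loss exceeds that of $k$ by at most two. In one block, replacing $p$ by $q$ changes the loss by at most $2\beta M$.

Adding Lemmas 4 and 6 cancels both $U$ and $V$. The conditional regret of agent $i$ against $q^*$ in that block is therefore at most

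$$\mathbb E\Phi(x+Z)-\Phi(x)-\langle\bar a(q^*),\Theta\rangle+C\eta\Big[\Big(1+\frac rN\Big)M+\Big(B+\frac{rL}N\Big)\zeta\Big]+\frac1{\eta T}.$$

The potential telescopes on each parity. Since $\Gamma(q^*)\succeq\Gamma(\pi)/T$ and $\pi$ maximizes the determinant,

$$\Phi(x)-\Phi(0)\le\langle\bar a(q^*),x\rangle+(\log K+\Lambda\log T)/\eta.$$

The linear terms cancel in expectation by unbiasedness. There are at most $T$ blocks, of total length at most $2T$, and their values of $\zeta$ sum to at most $\sigma^2T$. Thus

$$\operatorname{Reg}_T\le C(H/\eta+\eta T\Xi)\le C'\Big(\sqrt{TH\Xi}+H(M+rL/N)\Big).$$

Finally use $L\le16T/S$ and $B\le4\Delta$. $\square$

**Corollary 8** (Minimax rates)**.** *Fix a connected graph with $N\ge2$ and $T\ge\Delta^2$, a known $\sigma\in[0,2]$, and $2\le r\le K\le2^r$. In the model of Section 2, take the hardest set of at most $K$ actions of dimension at most $r$. Put $R_0=\sqrt{(1+\sigma^2\Delta+r/N)T}$. Up to logarithms in $K,N,T$:*

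1. *The minimax regret with budget $S$ is*
$$\min\Big\{T,\ R_0+\sigma T\sqrt{r/(NS)}+(1+r/N)T/S\Big\}.$$
2. *The minimax value of $\max_i\{\operatorname{Reg}_T(i)+\mathbb E\operatorname{Sw}(i)\}$ is*
$$\min\Big\{T,\ R_0+(\sigma^2r/N)^{1/3}T^{2/3}\Big\}.$$

*Proof.* Part 1 combines Theorem 1, Proposition 2 and Theorem 7, using $\Delta\le\sqrt T$.

For the upper bound in part 2, take $S$ to be the ceiling of the stated value. For the lower bound, suppose an algorithm guarantees value $R\le T$. Proposition 2 with $S=T$ gives $R\ge c\min\{T,R_0\}$.

The proof of Theorem 1 uses the budget only on its own clipped sequences. On each of these, one action is optimal in every round, so regret is nonnegative and $\mathbb E\operatorname{Sw}(i)\le R$. That proof therefore applies with $S=\lceil R\rceil=O(R)$. Solving for $R$ gives the second term. $\square$

**Where resampling matters.** For $\sigma=2$ and $r\ge N\Delta$, the rate is $\min\{T,T\sqrt{r/(NS)}\}$ at every budget. This is the rate of $NS$ independent samples, so holding an action longer gains at most logarithmic factors. For $\sigma=0$, about $\sqrt{(1+r/N)T}$ switches already give the unconstrained rate.

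**Computational cost.** Each block requires one convex program over $K$ weights and the leverages of $K^2$ pairs. We make no efficiency claim for implicitly represented action sets.

## 7 Discussion

Fresh samples do two jobs in pooled exploration. They average over changes in the differences between actions, and they separate an action's quality from a drifting local offset. Reactions can take over the first job. A second agent can take over the second only to the extent that it shares the offset.

Several questions remain. The power of $\log K$ is determined only in the term $\sigma T\sqrt{r\log K/(NS)}$. For $T<\Delta^2$, the additive term $\Delta H$ is not matched by our lower bounds. We also do not know whether the same rates are attainable with unknown $\sigma$, or with plain gossip and private randomness.

## Appendix A: Proof of Proposition 2

The actions are the $r$ standard basis vectors. Set $\chi(1)=1$ and $\chi(k)=-1$ for $k>1$. For a length $w\le T$, split time into $\lfloor T/w\rfloor$ periods with independent uniform signs $\varepsilon_u$. Leftover rounds have zero loss. Khintchine's inequality gives

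$$w\,\mathbb E\Big|\sum_u\varepsilon_u\Big|\ge w\sqrt{\lfloor T/w\rfloor/2}\ge\tfrac12\sqrt{wT}.\tag{10}$$

**The terms $\sqrt T$ and $T/S$.** This is the full-information construction for switching budgets (Altschuler and Talwar, 2018; Sherman and Koren, 2021). Give all agents the loss $\varepsilon_u\chi(k)$ in period $u$.

An agent's first action in a period is independent of its sign. Switching within the period saves at most $2(w-1)$. By (10), the expected regret is at least $\frac12\sqrt{wT}-2(w-1)S$.

For $w=\lceil T/(64S^2)\rceil$, we have $w-1\le\sqrt{wT}/(8S)$. The regret is then at least $\frac14\sqrt{wT}\ge\max\{\sqrt T/4,\,T/(32S)\}$.

**The term $\sigma\sqrt{\Delta T}$.** We use a delay argument like that of Yi and Vojnović (2023). Let $w=\lceil\Delta/2\rceil$. Every agent is at distance at least $w$ from one endpoint of a diameter. So some endpoint $i$ has at least $N/2$ agents that far away.

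Give these agents the loss $\min\{\sigma,1\}\,\varepsilon_u\chi(k)$, and give the others zero. Agent $i$ learns nothing about a sign during its own period, so its expected loss is zero. By (10), its regret is at least $\frac14\min\{\sigma,1\}\sqrt{wT}$.

**The term $\sqrt{rT/N}$.** This is the bound of Seldin et al. (2014). All agents share independent $\pm1$ losses. Under $\mathbb P_0$ all means are zero. Under $\mathbb P_y$, arm $y$ has mean $-\varepsilon$, where $\varepsilon=\min\{1/2,\sqrt{r/(8NT)}\}$.

Each round in which arm $y$ is observed adds at most $\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_y)$. At most $N$ arms are observed per round, so the average divergence is at most $\varepsilon^2NT/r\le1/8$. By (5), the regret averaged over $y$ is at least $\varepsilon T/4$.

**The term $rT/(NS)$.** If $r<8N$, the bound $T/S$ suffices. Otherwise take $J=\lceil8NS/r\rceil\le T$ periods of length $w=\lfloor T/J\rfloor$. Call a pair consisting of an arm and a period a cell.

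With all losses zero, the agents visit at most $N(J+S)\le rJ/4$ cells in expectation. Some cell is therefore visited with probability at most $1/4$. Change its loss to $-1$ for all agents.

The two runs agree until that cell is visited. The regret is thus at least $3w/4\ge c\min\{T,rT/(NS)\}$.

Taking the largest of the four bounds proves the proposition. $\square$

## References

Altschuler, J. and Talwar, K. (2018). Online learning over a finite action set with limited switching. *COLT*.

Arora, R., Dekel, O., and Tewari, A. (2012). Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 18(5).

Cesa-Bianchi, N., Gentile, C., and Mansour, Y. (2019). Delay and cooperation in nonstochastic bandits. *JMLR*, 20(17).

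Chung, F., Faber, V., and Manteuffel, T. (1994). An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. *SIAM Journal on Discrete Mathematics*, 7(3).

Dekel, O., Ding, J., Koren, T., and Peres, Y. (2014). Bandits with switching costs: $T^{2/3}$ regret. *STOC*.

Dewasurendra, P. Pooled exploration closes the distributed linear-bandit gap. Manuscript.

Dong, Y. and Tan, V. Y. F. (2024). Adversarial combinatorial bandits with switching costs. *IEEE Transactions on Information Theory*.

Gan, C. (2026). Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438.

Ito, S., Hatano, D., Sumita, H., Takemura, K., Fukunaga, T., Kakimura, N., and Kawarabayashi, K. (2020). Delay and cooperation in nonstochastic linear bandits. *NeurIPS*.

Liu, H., Wei, C.-Y., and Zimmert, J. (2023). Bypassing the simulator: Near-optimal adversarial linear contextual bandits. *NeurIPS*.

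Qiu, H., Zhang, M., and Cesa-Bianchi, N. (2026). Near-optimal regret for distributed adversarial bandits: A black-box approach. *COLT*.

Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. (2014). Prediction with limited advice and multiarmed bandits with paid observations. *ICML*.

Sherman, U. and Koren, T. (2021). Lazy OCO: Online convex optimization on a switching budget. *COLT*.

Shi, M., Lin, X., and Jiao, L. (2022). Power-of-2-arms for bandit learning with switching costs. *MobiHoc*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4).

Yi, J. and Vojnović, M. (2023). Doubly adversarial federated bandits. *ICML*.

Zimmert, J. and Lattimore, T. (2022). Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*.
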